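# Sharp Orders for Runge–Kutta Approximations in Optimal Control under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known second-order estimate for Runge–Kutta approximations to a coercive, control constrained problem requires the derivative of the optimal control to have bounded variation. We ask what order is guaranteed by the smoothness of the data instead. Suppose that the optimal control is Lipschitz continuous, that the dynamics and the convex inequalities defining the control set have Lipschitz continuous derivatives of order $r\ge2$, and that Slater's condition holds. We show that on uniform meshes of width $h$, the schemes of Dontchev, Hager, and Veliov have error $O(h^{2-1/r-\epsilon})$ for every $\epsilon>0$. The exponent $2-1/r$ cannot be increased, even with two controls and two constraints. For infinitely differentiable data, every order below two is attained, but order two can fail.

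**Key words.** optimal control, Runge–Kutta scheme, rate of convergence, degenerate constraints, Slater's condition, semialgebraic functions

**AMS subject classifications.** 49M25, 65L06, 49N60, 14P10

## 1. Introduction

We determine the order of convergence that smooth data guarantee for Runge–Kutta discretizations of an optimal control problem with convex control constraints. Dontchev, Hager, and Veliov [4] proved that under a coercivity condition, a class of second-order schemes has error $O(h)$ when the optimal control $u^*$ is Lipschitz continuous, and $O(h^2)$ when $\dot u^*$ has bounded variation. The latter hypothesis concerns the unknown solution, and the control set in [4] is an arbitrary closed convex set. In applications this set is described by smooth convex inequalities with a strictly feasible point. Does such a description ensure second order? If not, what order does it ensure?

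The answer is $2-1/r$, up to an arbitrarily small loss, where $r\ge 2$ is the order of the Lipschitz continuous derivatives that the dynamics and the constraints possess. The exponent does not depend on the dimension or on the number of constraints. No assumption is made about the rank of the active gradients, strict complementarity, or the number of switchings. In particular, when the constraints have the smoothness that [4] requires of the dynamics, the order is $3/2$ in this sense.

To see how smooth constraints can lower the order, consider the problem

$$
\begin{aligned}
&\text{minimize } \int_0^1 \tfrac12|u(t)|^2-2t\,u_1(t)\,dt\\
&\text{subject to } \dot x=u_1,\quad x(0)=0,\quad u_2\ge\sqrt{1+u_1^2\pm4\phi(u_1)}.
\end{aligned}\tag{1}
$$

Both signs are imposed, and $\phi$ is a smooth function supported in $[0,1]$ that is small in $C^2$. The two constraints are convex and strictly feasible. A simple zero of $\phi$ produces a corner of the control set, where the optimal control rests for a time $2|\dot\phi|$. When this time is comparable to $h$, the corner contributes an error of size $h^2$ to the state. A function with a bounded derivative of order $r+1$ can have about $h^{-1/r}$ such zeros, and their contributions can have the same sign. Section 8 makes this precise. The main work of the paper is to show that nothing worse occurs in any dimension.

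We briefly review earlier results. First-order estimates for Euler's method appear in [3] for convex control sets, and in [9] for inequality constraints under a linear independence condition. Runge–Kutta schemes are analyzed in [4] and [7], where any improvement on first order for constrained problems depends on additional regularity of $\dot u^*$. The collocation estimates of [8] likewise assume Sobolev regularity of the solution. Veliov [14] approximates the optimal cost to second order without regularity of the control, for dynamics of a special structure. Finiteness of the number of switchings is known for piecewise affine and piecewise analytic systems [2], [12], [13], but it fails in (1) with $\phi\in C^\infty$. It is also known that projections onto convex sets can be irregular [11]. To our knowledge, no order greater than one has been established under our hypotheses. Remark 8.1 gives a $C^\infty$ problem for which the bound of [4] is only of order $h$, while ours is $O(h^{2-\epsilon})$.

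Our proof replaces the data by Taylor polynomials on a hierarchy of time intervals and counts semialgebraic pieces. This strategy comes from Yomdin's work on critical values and entropy [16], [17]; see also [6]. The obstacle here is that, without linear independence, a minimizer has only square root stability with respect to the constraints (see [1]). We overcome it by showing that Hölder continuity with respect to the data transfers to Hölder continuity in time, away from a few instants that do not depend on the perturbation. The selection argument used for this step adapts one of Pila and Wilkie [10].

Section 2 states the results. Section 3 contains the facts about semialgebraic functions, and section 4 reduces the error to a property of $u^*$. Sections 5 and 6 construct and compare polynomial models of the optimality system, and section 7 proves the upper bound. Section 8 gives the examples, while section 9 treats linearly independent constraints.

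## 2. The problem and its discretization

The control problem is

$$
\text{minimize } C(x(1))\quad\text{subject to}\quad \dot x=f(x,u),\quad x(0)=x^0,\quad u(t)\in U\ \text{ a.e. in }[0,1], \tag{2}
$$

with $x(t)\in\mathbf R^n$, $u(t)\in\mathbf R^m$, and $U$ closed and convex. We write $|\cdot|$ for the Euclidean norm and $B_\rho(z)$ for a closed ball. A function is of class $C^{r,1}$ if its derivatives through order $r$ are locally Lipschitz continuous. The letter $c$ denotes constants that are independent of the mesh and of the subintervals considered below. Fix an integer $r\ge2$.

**Smoothness.** Problem (2) has a local solution $(x^*,u^*)\in W^{2,\infty}\times W^{1,\infty}$. The function $f$ is of class $C^{r,1}$ near the trajectory $(x^*,u^*)$, and $C$ is of class $C^{2,1}$ near $x^*(1)$.

Put $w=(x,\psi)$ and $H(w,u)=\psi f(x,u)$, and let $F=(\nabla_\psi H,-\nabla_xH)$. There is a costate $\psi^*\in W^{2,\infty}$ with $\psi^*(1)=\nabla C(x^*(1))$ such that

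$$
\dot w^*=F(w^*,u^*),\qquad -\nabla_uH(w^*,u^*)\in N_U(u^*)\quad\text{on }[0,1], \tag{3}
$$

where $N_U$ is the normal cone. In the next condition, derivatives are evaluated along $(w^*,u^*)$.

**Coercivity.** There is $\alpha>0$ such that

$$
x(1)^{\mathsf T}\nabla^2C\,x(1)+\int_0^1 \left(x^{\mathsf T}\nabla_{xx}H\,x+2x^{\mathsf T}\nabla_{xu}H\,u+u^{\mathsf T}\nabla_{uu}H\,u\right)dt\ \ge\ 2\alpha\|u\|_{L^2}^2
$$

whenever $u\in L^2$, $u(t)\in U-U$ a.e., $\dot x=\nabla_xf\,x+\nabla_uf\,u$, and $x(0)=0$.

For $r=2$ these are the hypotheses of [4]. We add one condition on $U$.

**Slater condition.** There are a nonempty compact semialgebraic set $Y\subset\mathbf R^q$ and a map $g:\mathbf R^m\to\mathbf R^q$ of class $C^{r,1}$ such that

$$
U=\{u: y^{\mathsf T}g(u)\le0\ \text{ for all } y\in Y\}.
$$

The function $y^{\mathsf T}g$ is convex for each $y\in Y$, and some $\bar u$ satisfies $y^{\mathsf T}g(\bar u)<0$ for all $y\in Y$.

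When $Y$ consists of the coordinate vectors, $U$ is given by the inequalities $g_j\le0$. Other choices of $Y$ give second-order cone constraints and convex matrix inequalities.

Let $h=1/N$ and $t_k=kh$. A scheme is specified by coefficients $a_{ij}$, $b_i$, and nodes $\sigma_i\in[0,1]$, $1\le i,j\le s$. Set $c_i=\sum_ja_{ij}$ and $\mathcal N_l=\{i:\sigma_i=\sigma_l\}$. The discrete problem is

$$
\begin{aligned}
&\text{minimize } C(\mathbf x_N)\\
&\text{subject to } \mathbf x_{k+1}=\mathbf x_k+h\sum_ib_if(\mathbf y_{ki},\mathbf u_{ki}),\qquad \mathbf x_0=x^0,\\
&\qquad\qquad\ \ \mathbf y_{ki}=\mathbf x_k+h\sum_ja_{ij}f(\mathbf y_{kj},\mathbf u_{kj}),\\
&\qquad\qquad\ \ \mathbf u_{ki}\in U,\qquad \mathbf u_{ki}=\mathbf u_{kl}\ \text{ for } i\in\mathcal N_l.
\end{aligned}\tag{4}
$$

We impose the conditions of [4] on the scheme:

$$
\sum_ib_i=1,\qquad \sum_ib_ic_i=\sum_ib_i\sigma_i=\tfrac12, \tag{5}
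$$

and, for every $l$,

$$
\sum_{i\in\mathcal N_l}b_i(c_i-\sigma_i)=0,\qquad \sum_{i=1}^s\sum_{j\in\mathcal N_l}b_ia_{ij}=\sum_{i\in\mathcal N_l}b_i(1-\sigma_i),\qquad \sum_{i\in\mathcal N_l}b_i>0. \tag{6}
$$

For a solution $(\mathbf x^h,\mathbf u^h)$ of (4) with discrete costate $\boldsymbol\psi^h$, the error is

$$
e_N=\max_k|\mathbf x_k^h-x^*(t_k)|+\max_k|\boldsymbol\psi_k^h-\psi^*(t_k)|+\max_{k,i}|\mathbf u_{ki}^h-u^*(t_k+\sigma_ih)|.
$$

**THEOREM 2.1.** *Suppose that the smoothness, coercivity, and Slater conditions hold for an integer $r\ge2$, and that the scheme satisfies (5) and (6). For all sufficiently small $h$, problem (4) has a strict local minimizer and an associated costate such that, for each $\epsilon>0$,*

$$
e_N\le c_\epsilon\,h^{2-1/r-\epsilon},
$$

*with $c_\epsilon$ independent of $h$. If $f$ and $g$ are of class $C^\infty$, then $e_N=O(h^{2-\epsilon})$ for each $\epsilon>0$.*

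**THEOREM 2.2.** *Let $r\ge2$ be an integer or $\infty$. Let $\omega_N\ge1$ satisfy $\omega_N=o(N^{1/r})$ if $r$ is finite, and $\omega_N=o(N^\epsilon)$ for every $\epsilon>0$ if $r=\infty$. There is a problem (2) satisfying the smoothness, coercivity, and Slater conditions, with $m=2$, $C$ linear, $f$ quadratic, and $U$ defined by two convex inequalities of class $C^{r+1}$, that has the following property. For every scheme satisfying (5) and (6), problem (4) has a unique local minimizer, and*

$$
\limsup_{N\to\infty}\frac{e_N}{\omega_Nh^2}=\infty .
$$

Thus $2-1/r$ is the supremum of the orders valid throughout the class. For $C^\infty$ data, the factor $h^{-\epsilon}$ cannot be replaced by any power of $|\log h|$. We do not know whether $\epsilon$ can be dropped when $r$ is finite. The loss of order comes from degeneracy of the constraints, as the following elementary complement shows.

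**PROPOSITION 2.3.** *Suppose that the smoothness and coercivity conditions hold with $r=2$, and that $U=\{u:g_j(u)\le0,\ 1\le j\le q\}$ with $g_j$ convex and of class $C^{2,1}$. If the active gradients are linearly independent at $u^*(t)$ for every $t$, then $\dot u^*$ has bounded variation. Hence, by [4], $e_N=O(h^2)$ for schemes satisfying (5) and (6).*

## 3. Abstract setting

A *semialgebraic family* is a collection of functions, indexed by finitely many real parameters, whose graph is semialgebraic jointly in the variables and the parameters. We use three standard facts [5, sect. 4].

- Functions defined from such families by first-order formulas again form semialgebraic families.
- A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
- For each $j$, the domain of a univariate member of a family can be cut at a bounded number of points so that, on the remaining open intervals, the function is of class $C^j$ and the components of its first $j$ derivatives do not change sign.

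Constants in this section may depend on the family, but not on its parameters. The first lemma is a familiar consequence of these facts (compare [6]).

**LEMMA 3.1.** *Let $d\ge1$, and let $v$ be a bounded member of a semialgebraic family, defined on a compact interval $T$ of length at most one. There is a set $Z\subset T$ of at most $c$ points, including the endpoints, such that each component of $v$ is convex or concave between consecutive points of $Z$, and*

$$
|v^{(j)}(t)|\le c\,\|v\|_{L^\infty}\operatorname{dist}(t,Z)^{-j},\qquad t\in T\setminus Z,\quad 1\le j\le d+1. \tag{7}
$$

*If $v$ and its Lipschitz constant are bounded by $c_0$, then for $0<\eta<1$ there is a piecewise polynomial of degree at most $d$, with at most $c\eta^{-1/d}$ pieces, that is uniformly within $cc_0\eta$ of $v$.*

*Proof.* We may take $v$ scalar. Choose $Z$ so that the first $d+2$ derivatives exist and keep their signs between its points. Let $\rho=\operatorname{dist}(t,Z)$. Since $|v^{(j)}|$ is monotone there, it is at least $|v^{(j)}(t)|$ on an interval of length $\rho/2$ adjacent to $t$. A difference of order $j$ with step $\rho/(2j)$ on that interval gives

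$$
(\rho/2j)^j|v^{(j)}(t)|\le2^j\|v\|_{L^\infty},
$$

which is (7).

Within distance $\eta$ of $Z$, approximate $v$ by constants. For $\rho=\eta,2\eta,4\eta,\dots$, the points whose distance to $Z$ lies in $[\rho,2\rho]$ form at most $c$ intervals of length at most $2\rho$. Cut each into $\lceil\eta^{-1/(d+1)}\rceil$ equal parts. By (7), Taylor polynomials have error at most $cc_0\eta$ on these parts. The number of pieces is at most $c\eta^{-1/(d+1)}(1+|\log\eta|)\le c\eta^{-1/d}$. ∎

The mesh intervals $J=[t_k,t_{k+1}]$ will be called *cells*. Let $\operatorname{osc}_Jv$ be the diameter of $v(J)$, and let $\operatorname{dev}_Jv$ be the maximum distance on $J$ between $v$ and its affine interpolant at the endpoints. Both are seminorms, and $\operatorname{dev}_Jv\le\operatorname{osc}_Jv$.

**LEMMA 3.2.** *Let $v$ be continuous on an interval $I$ that is a union of cells. If $I$ can be cut into $\nu$ intervals on which each component of $v$ is convex or concave, then*

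$$
\sum_{J\subset I}\operatorname{dev}_Jv\le c\,\nu\max_{J\subset I}\operatorname{osc}_Jv .
$$

*Proof.* Let a scalar $v$ be convex on consecutive cells $J_1,\dots,J_p$, and let $\Delta_i$ be its increment over $J_i$. For $1<i<p$, the slopes of $v$ in $J_i$ lie between $\Delta_{i-1}/h$ and $\Delta_{i+1}/h$. Hence $\operatorname{dev}_{J_i}v\le\Delta_{i+1}-\Delta_{i-1}$, and the sum of these bounds is at most $4\max_i|\Delta_i|$. Concave pieces are treated in the same way. At most $3\nu$ cells remain, and on them we use $\operatorname{dev}\le\operatorname{osc}$. ∎

The next lemma is the basis for the sharp exponent. Its point is that one exceptional set serves for all values of the variable $\eta$.

**LEMMA 3.3.** *Let $T$ be as in Lemma 3.1, and let $X$ be a fixed compact semialgebraic set. Let $\Psi$ be a continuous member of a semialgebraic family, defined on $T\times X$, with*

$$
|\Psi(t,\eta)|\le c_0,\qquad|\Psi(t,\eta)-\Psi(t,\eta')|\le c_0|\eta-\eta'|^{1/2}.
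$$

*For each $h>0$, there is a set $Z\subset T$ of at most $c$ points, including the endpoints, such that*

$$
\max_{\eta\in X}\operatorname{osc}_J\Psi(\cdot,\eta)\le c\,(h/\rho)^{1/2}
$$

*whenever $J=[t,t+h]\subset T$ and $\operatorname{dist}(J,Z)\ge\rho\ge h$. Here $c$ depends on $c_0$, but not on $h$.*

*Proof.* For $t\in T$, let $D(t)$ be the maximum of $|\Psi(t',\eta)-\Psi(t,\eta)|$ over $t'\in T\cap[t,t+h]$ and $\eta\in X$. Select a maximizer $(t'(t),\eta(t))$ semialgebraically in $t$, $h$, and the parameters of the family. Put $\gamma(t)=\Psi(t,\eta(t))$, and let $Z$ be the set that Lemma 3.1 associates with the bounded function $(\gamma,\eta)$. With $t'=t'(t)$,

$$
\Psi(t',\eta(t))-\Psi(t,\eta(t))=[\gamma(t')-\gamma(t)]+[\Psi(t',\eta(t))-\Psi(t',\eta(t'))].
$$

By (7), both $\gamma$ and $\eta$ change by at most $ch/\rho$ on $J$. Therefore $D(t)\le ch/\rho+c(h/\rho)^{1/2}$. The oscillations in question are at most $2D(t)$. ∎

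## 4. Analysis of the residual

We use the analysis of [4] at the stage just before the averaged modulus of smoothness is introduced. Define

$$
R_h=\sum_{k=0}^{N-1}\left|\int_{t_k}^{t_{k+1}}\dot w^*\,dt-h\sum_{i=1}^sb_i\dot w^*(t_k+\sigma_ih)\right|.
$$

**PROPOSITION 4.1** (see [4, sects. 3–8]). *If smoothness, coercivity, (5), and (6) hold, then for all sufficiently small $h$, problem (4) has a strict local minimizer and an associated costate with $e_N\le c(h^2+R_h)$.*

Since this form is not displayed in [4], we indicate where it is proved. Section 4 of that paper substitutes the continuous solution into the discrete optimality system. Using only the Lipschitz continuity of $u^*$, it shows that the state and costate residuals at step $k$ are $h^{-1}$ times the quadrature errors in $R_h$, up to $O(h^2)$. The control residual is $O(h^2)$, and the terminal residual is zero. The norm of the residual, which is the discrete $L^1$ norm in the first two components, is thus at most $c(h^2+R_h)=O(h)$. Sections 5–8 of [4] verify the hypotheses of Proposition 3.1 there, which bounds the error by a constant times this norm.

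**LEMMA 4.2.** *Under the hypotheses of Proposition 4.1,*

$$
e_N\le c\,(h^2+E_h),\qquad\text{where}\quad E_h=h\sum_J\operatorname{dev}_Ju^* .
$$

*Proof.* By (5), the quadrature rule is exact for affine functions, so $R_h\le ch\sum_J\operatorname{dev}_J\dot w^*$. The map $F$ is of class $C^{1,1}$, and $(w^*,u^*)$ is Lipschitz continuous. On each cell, $\dot w^*$ therefore differs by $O(h^2)$ from an affine function of $(w^*,u^*)$ with bounded coefficients. Since $\operatorname{dev}_Jw^*\le ch^2$, we obtain $\operatorname{dev}_J\dot w^*\le c(h^2+\operatorname{dev}_Ju^*)$. ∎

## 5. Polynomial models

Assume now the hypotheses of Theorem 2.1. Coercivity implies that $v^{\mathsf T}\nabla_{uu}H\,v\ge\alpha|v|^2$ along the solution for $v\in U-U$; see [4, (51)]. Since $U$ has an interior point,

$$
\nabla_{uu}H(w^*(t),u^*(t))\succeq\alpha I,\qquad 0\le t\le1. \tag{8}
$$

We first replace the constraint by an exact penalty. Let $G(u)=\max_{y\in Y}y^{\mathsf T}g(u)$. If $G(u^*(t))<0$, then $\nabla_uH=0$. Otherwise, (3) and the Slater condition give $-\nabla_uH=\mu\xi$ with $\mu\ge0$ and $\xi\in\partial G(u^*(t))$. Since $\xi^{\mathsf T}(u^*(t)-\bar u)\ge-G(\bar u)>0$, the multiplier $\mu$ is bounded by a constant $\Lambda$ independent of $t$. With $Y_0=\Lambda Y\cup\{0\}$, it follows that

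$$
0\in\nabla_uH(w^*(t),u^*(t))+\partial p(u^*(t)),\qquad p(u)=\max_{y\in Y_0}y^{\mathsf T}g(u). \tag{9}
$$

A *block of scale $\delta$* is a closed interval $I\subset[0,1]$ of length at most $\delta$, with the number $\delta$ attached to it. All scales are assumed sufficiently small. Let $t_I$ be the left endpoint of $I$, and let $\lambda-1$ be a Lipschitz constant for both $w^*$ and $u^*$. Set

$$
\beta=\delta^{(r+1)/2},\qquad W_I=B_{\lambda\delta}(w^*(t_I)),\qquad U_I=B_{\lambda\delta}(u^*(t_I)).
$$

Note that $\beta=o(\delta)$. For $t\in I$, the points $w^*(t)$ and $u^*(t)$ are at distance at least $\delta$ from the boundaries of these balls.

Consider pairs $\pi=(H^\pi,g^\pi)$ of polynomials of degree at most $r$, in the variables $(w,u)$ and $u$, respectively. Let $\|\pi\|$ be the maximum norm on $W_I\times U_I$. Let $\pi_I$ be the Taylor polynomial of $(H,g)$ at $(w^*(t_I),u^*(t_I))$. By Taylor's theorem, every $\pi_{I'}$ with $t_{I'}\in I$ is within $c\beta^2$ of $(H,g)$ on $W_I\times U_I$. Hence, for a constant $c_1$, all these pairs belong to

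$$
\Pi_I=\{\pi:\|\pi-\pi_I\|\le c_1\beta^2\}.
$$

For $\pi\in\Pi_I$ and $w\in W_I$, define

$$
\Phi^\pi(w,u)=H^\pi(w,u)+\max_{y\in Y_0}y^{\mathsf T}g^\pi(u),\qquad \kappa_I(\pi,w)=\arg\min_{u\in U_I}\Phi^\pi(w,u).
$$

**LEMMA 5.1.** *The function $\Phi^\pi(w,\cdot)$ is strongly convex on $U_I$ with modulus $\alpha/2$. The maps $\kappa_I$ belong to a single semialgebraic family. For $\pi,\pi'\in\Pi_I$, $w,w'\in W_I$, and $t\in I$,*

$$
|\kappa_I(\pi,w)-\kappa_I(\pi',w')|\le c\,(\|\pi-\pi'\|^{1/2}+|w-w'|), \tag{10}
$$

$$
|\kappa_I(\pi_I,w)-u^*(t)|\le c\,(\beta+|w-w^*(t)|). \tag{11}
$$

*Proof.* By scaling and the equivalence of norms on polynomials, the second derivatives of $\pi-\pi_I$ are $O(\beta^2/\delta^2)=O(\delta)$ on $W_I\times U_I$. Those of $\pi_I$ differ by $O(\delta)$ from the second derivatives of $(H,g)$ at the center. By (8) and the convexity of $y^{\mathsf T}g$, each function $H^\pi(w,\cdot)+y^{\mathsf T}g^\pi$, $y\in Y_0$, is strongly convex with modulus $\alpha/2$. So is their maximum.

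The minimizer is defined by a first-order formula in $w$, the coefficients of $\pi$, and the center and radius of $U_I$. Thus it is semialgebraic in these quantities.

Let $u_1,u_2$ minimize two functions $\Phi_1,\Phi_2$ that have this modulus of convexity on $U_I$. Adding their quadratic growth inequalities gives

$$
\tfrac\alpha2|u_1-u_2|^2\le(\Phi_1-\Phi_2)(u_2)-(\Phi_1-\Phi_2)(u_1). \tag{12}
$$

If only $\pi$ changes, the right side is at most $c\|\pi-\pi'\|$. If only $w$ changes, it is at most $c|w-w'|\,|u_1-u_2|$, because the mixed derivatives of $H^\pi$ are bounded. This proves (10).

The function $H(w^*(t),\cdot)+p$ is also strongly convex on $U_I$ with modulus $\alpha/2$, and by (9) its minimizer is $u^*(t)$. It is within $c\beta^2$ of $\Phi^{\pi_I}(w^*(t),\cdot)$. Hence (12) and (10) give (11). ∎

The state and costate have limited smoothness, so they cannot be replaced by Taylor polynomials. We approximate them by Picard iteration. From now on, constants and the admissible size of $\delta$ may depend on a number $\epsilon_1>0$, which is chosen in section 7.

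**LEMMA 5.2.** *For each block $I$ of scale $\delta$, there is a continuous piecewise polynomial $w_I:I\to W_I$, of degree at most $c$ and with at most $c\delta^{-\epsilon_1}$ pieces, such that*

$$
|\dot w_I-\dot w^*|\le c\beta\ \text{ a.e. in } I,\qquad|w_I-w^*|\le c\delta\beta\ \text{ on } I. \tag{13}
$$

*Proof.* Fix an integer $d\ge r^2/\epsilon_1$, and let $F_I$ be obtained from $F$ by replacing $H$ with its Taylor polynomial. Then $|F_I-F|\le c\delta^r\le c\beta$ on $W_I\times U_I$.

Starting with the constant $w^0=w^*(t_I)$, we construct continuous piecewise polynomials $w^1,\dots,w^r$ with values in $W_I$. Each $w^j$ has degree at most $d+1$, has at most $c\delta^{-jr/d}$ pieces, and satisfies

$$
w^j(t_I)=w^*(t_I),\qquad|\dot w^j-\dot w^*|\le c(\delta^j+\beta). \tag{14}
$$

Note that (14) holds for $j=0$. Given $w^{j-1}$, integration of (14) yields $|w^{j-1}-w^*|\le c(\delta^j+\beta)$. By (3) and (11), the function

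$$
z=F_I\big(w^{j-1},\kappa_I(\pi_I,w^{j-1})\big)
$$

satisfies $|z-\dot w^*|\le c(\delta^j+\beta)$. It is bounded and, by (10), Lipschitz continuous, with uniform constants. On each piece of $w^{j-1}$ it belongs to a fixed semialgebraic family.

Apply Lemma 3.1 on each piece with $\eta=\delta^r$, and let $w^j$ be the primitive of the resulting approximation that starts at $w^*(t_I)$. The number of pieces is multiplied by at most $c\delta^{-r/d}$, and (14) holds. Since $|w^j-w^*|\le c\delta^2\le\delta$, the values of $w^j$ lie in $W_I$. Finally, take $w_I=w^r$. ∎

The *model control* on $I$ is

$$
v_I(t)=\kappa_I(\pi_I,w_I(t)).
$$

On each piece of $w_I$, it belongs to a fixed semialgebraic family. By (10), (11), and (13),

$$
|v_I(t)-v_I(t')|\le c|t-t'|,\qquad|v_I(t)-u^*(t)|\le c\beta,\qquad t,t'\in I. \tag{15}
$$

## 6. Comparison of the models

By (15), the models on nested blocks differ by $O(\beta)$, where $\beta$ belongs to the larger block. On most cells the oscillation of this difference is much smaller. Moreover, the exceptional cells are determined by the larger block alone.

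**LEMMA 6.1.** *Let $I$ be a block of scale $\delta\ge h$. There is a nonempty set $Z_I\subset I$ of at most $c\delta^{-\epsilon_1}$ points with the following property. If $I'\subset I$ is a block of scale $\delta'\le\delta$, and $J\subset I'$ is a cell with $\operatorname{dist}(J,Z_I)\ge\rho\ge h$, then*

$$
\operatorname{osc}_J(v_{I'}-v_I)\le c\,(\delta^{r+1}h/\rho)^{1/2}. \tag{16}
$$

*Proof.* For a polynomial pair $\eta_1$, put

$$
\pi[\eta_1](w,u)=\pi_I(w,u)+\beta^2\eta_1\!\left(\frac{w-w^*(t_I)}\delta,\frac{u-u^*(t_I)}\delta\right).
$$

The condition $\pi[\eta_1]\in\Pi_I$ describes a compact semialgebraic set of coefficients that is independent of $I$. Let $X$ be its product with the unit ball of $\mathbf R^{2n}$. For $\eta=(\eta_1,\eta_2)\in X$ and $t\in I$, define

$$
\Psi(t,\eta)=\beta^{-1}\Big(\kappa_I\big(\pi[\eta_1],\,w_I(t)+\beta\eta_2\big)-v_I(t)\Big).
$$

The point $w_I(t)+\beta\eta_2$ lies in $W_I$ by (13) and the relation $\beta=o(\delta)$. We have $\Psi(t,0)=0$, and (10) gives

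$$
|\Psi(t,\eta)-\Psi(t,\eta')|\le c\big(|\eta_1-\eta_1'|^{1/2}+|\eta_2-\eta_2'|\big). \tag{17}
$$

Thus Lemma 3.3 applies on each polynomial piece of $w_I$, with uniform constants. Let $Z_I$ be the union of the resulting sets.

Now consider $I'$ and $t\in I'$. We have $\pi_{I'}\in\Pi_I$ and, by (13), $w_{I'}(t)\in W_I$. By (15), $v_{I'}(t)$ is interior to both $U_{I'}$ and $U_I$. It is therefore a local minimizer of $\Phi^{\pi_{I'}}(w_{I'}(t),\cdot)$, which is convex on $U_I$. Hence

$$
v_{I'}(t)=\kappa_I(\pi_{I'},w_{I'}(t)).
$$

Write $\pi_{I'}=\pi[\eta_1]$ and $\eta_2(t)=(w_{I'}(t)-w_I(t))/\beta$. By (13), $|\eta_2|\le c\delta\le1$ and $|\dot\eta_2|\le c$. Consequently,

$$
v_{I'}(t)-v_I(t)=\beta\,\Psi\big(t,(\eta_1,\eta_2(t))\big).
$$

By (17), freezing $\eta_2$ at the left endpoint of $J$ changes the right side by at most $c\beta h$ on $J$. The cell $J$ lies in a single piece of $w_I$, since the endpoints of the pieces belong to $Z_I$. Lemma 3.3 now gives

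$$
\operatorname{osc}_J(v_{I'}-v_I)\le c\beta\big((h/\rho)^{1/2}+h\big).
$$

Since $h\rho\le1$, this is (16). ∎

## 7. Proof of Theorem 2.1

By Lemma 4.2, it suffices to prove that $E_h\le ch^{2-1/r-\epsilon}$ for small $h$. Choose an integer $L\ge(r+1)/\epsilon$, and set

$$
\epsilon_1=\frac{\epsilon}{2(L+1)},\qquad M=h^{-\epsilon_1},\qquad K=\big\lceil h^{-(1-1/r)/L}\big\rceil,\qquad\delta_\ell=K^{L-\ell}h\quad(0\le\ell\le L).
$$

Then $\delta_L=h$ and $h^{1/r}\le\delta_0\le2^Lh^{1/r}$. In particular, all these scales are admissible when $h$ is small.

The blocks of *level* $\ell$ are the intervals $[i\delta_\ell,(i+1)\delta_\ell]\cap[0,1]$ of positive length, taken with scale $\delta_\ell$. There are at most $2/\delta_\ell$ of them, and each is a union of cells. A block $I$ of level $\ell\ge1$ lies in a unique block $I^-$ of level $\ell-1$, its parent. Put $d_I=v_I-v_{I^-}$ on $I$.

If $I_0\supset I_1\supset\dots\supset I_L=J$ are the blocks containing a cell $J$, then

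$$
u^*=v_{I_0}+\sum_{\ell=1}^Ld_{I_\ell}+(u^*-v_{I_L})\quad\text{on } J. \tag{18}
$$

We estimate the contributions of these terms to $E_h$. By Lemmas 3.1 and 5.2, each $v_I$ and each $d_I$ has at most $cM$ intervals on which its components are convex or concave. Thus Lemma 3.2 applies to them with $\nu\le cM$.

*The first and last terms.* By (15), $\operatorname{osc}_Jv_{I_0}\le ch$. The first term in (18) therefore contributes at most

$$
cMh^2/\delta_0\le cMh^{2-1/r}.
$$

The last term contributes at most $ch^{(r+1)/2}$. This is at most $ch^{2-1/r}$, because $(r-1)(r-2)\ge0$.

*The differences.* A block $I$ of level $\ell\ge1$ contributes at most

$$
cMh\max_{J\subset I}\operatorname{osc}_Jd_I. \tag{19}
$$

Call $I$ *singular* if $\operatorname{dist}(I,Z_{I^-})<\delta_\ell$, and *regular* otherwise. A point is within this distance of at most four blocks of level $\ell$. Hence each block has at most $cM$ singular children. Fix $\ell$, and classify the blocks $I=I_\ell$ according to their chains $I_0\supset\dots\supset I_\ell$.

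Suppose first that $I_1,\dots,I_\ell$ are all singular. There are at most $cM^\ell/\delta_0$ such blocks. By (15), $\operatorname{osc}_Jd_I\le ch$, so their total contribution is at most

$$
cM^{L+1}h^2/\delta_0\le cM^{L+1}h^{2-1/r}.
$$

Otherwise, let $i\in\{1,\dots,\ell\}$ be the largest index for which $I_i$ is regular. For a given $i$, there are at most $cM^{\ell-i}/\delta_i$ such blocks. Every cell $J\subset I_\ell$ is at distance at least $\delta_i$ from $Z_{I_{i-1}}$. Both $I_\ell$ and $I_{\ell-1}$ lie in $I_{i-1}$, and

$$
d_I=(v_{I_\ell}-v_{I_{i-1}})-(v_{I_{\ell-1}}-v_{I_{i-1}}).
$$

Two applications of Lemma 6.1, with $\rho=\delta_i$, give

$$
\operatorname{osc}_Jd_I\le c\,(\delta_{i-1}^{r+1}h/\delta_i)^{1/2}=cK^{(r+1)/2}\delta_i^{r/2}h^{1/2}.
$$

By (19), these blocks contribute at most

$$
cM^{L+1}K^{(r+1)/2}h^{3/2}\delta_i^{r/2-1}\le cM^{L+1}K^{(r+1)/2}h^{2-1/r}.
$$

Here we used $r\ge2$ and $\delta_i\le\delta_0\le ch^{1/r}$.

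The number of pairs $(i,\ell)$ is independent of $h$. Summing, we obtain

$$
E_h\le cM^{L+1}K^{(r+1)/2}h^{2-1/r}.
$$

Since $M^{L+1}=h^{-\epsilon/2}$ and $K^{(r+1)/2}\le ch^{-\epsilon/2}$, the required estimate follows. The discrete solution in Proposition 4.1 does not depend on $\epsilon$ or $r$. The assertion for $C^\infty$ data is obtained by taking $r$ large. ∎

## 8. Examples

We write (1) in the form (2):

$$
\begin{aligned}
&\text{minimize } x_3(1)\\
&\text{subject to } \dot x_1=1,\quad\dot x_2=u_1,\quad\dot x_3=\tfrac12|u|^2-2x_1u_1,\quad x(0)=0,\\
&\qquad\qquad\ \ g_\pm(u)=\sqrt{1+u_1^2\pm4\phi(u_1)}-u_2\le0.
\end{aligned}\tag{20}
$$

Let $\phi\in C^{r+1}$ be supported in $[0,1]$ and small enough in $C^2$ that $|\ddot\phi|\le1/2$ and both $g_\pm$ are convex. The point $(0,2)$ is strictly feasible.

The optimal control is the projection of $(2t,0)$ onto $U$, so it is Lipschitz continuous. Since the variation of $x_1$ is zero, the quadratic form in the coercivity condition equals $\|u\|_{L^2}^2$. Thus all three conditions of section 2 hold. Eliminating $u_2$ shows that $v=u_1^*$ is given by

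$$
v(t)=\arg\min_{\xi\in\mathbf R}\ \tfrac12(\xi-t)^2+|\phi(\xi)|. \tag{21}
$$

In particular, $v$ is nondecreasing, and $v(t)=t$ wherever $\phi(t)=0$.

In the discrete problem, the stage values of $x_1$ are $t_k+c_ih$. By the first and third conditions in (6), the cost is a sum of strictly convex functions of the distinct stage controls. Its unique local minimizer is $\mathbf u_{ki}=u^*(t_k+\sigma_ih)$. Hence the change in the error of the state $x_2$ between two grid points is the error of the composite rule with weights $b_i$ and nodes $\sigma_i$, applied to $v$ between those points.

**A single corner.** Fix $\chi(\xi)=\xi\chi_0(\xi)$, where $\chi_0\in C_c^\infty(-1,1)$ is nonnegative and equals one on $[-1/2,1/2]$. Suppose that for $|\xi-\tau|\le2\delta$,

$$
\phi(\xi)=\gamma h\,\delta\,\chi\!\left(\frac{\xi-\tau}\delta\right), \tag{22}
$$

where $h\le\delta$, $\tau\in(\mathbf Z+\theta)h$, and $0<\gamma<\min\{\theta,1-\theta\}$.

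By (21), $v(t)=\tau$ for $|t-\tau|\le\gamma h$. For $\gamma h<\pm(t-\tau)\le 2\delta$, we have $t=v\pm\dot\phi(v)$, and therefore $|\ddot v|\le ch/\delta^2$. Moreover, $v-t=\mp\gamma h$ as long as $0<\pm(v-\tau)\le\delta/2$. It follows that for $|t-\tau|\le2\delta$,

$$
v(t)=t-\max\{-\gamma h,\min\{t-\tau,\gamma h\}\}+z(t),\qquad z\in C^2,\quad|\ddot z|\le ch/\delta^2 .
$$

Consider the cells that meet $(\tau-\delta,\tau+\delta)$. The rule is exact for $t$, and its total error for $z$ is $O(h^3/\delta)$. The middle term is constant on each cell except the one containing $\tau$.

Suppose that $[\theta-\gamma,\theta+\gamma]$ contains no node, and let $B(\theta)=\sum_{\sigma_i<\theta}b_i$. On the cell containing $\tau$, the rule gives the middle term, with its minus sign, the value $\gamma h^2(2B(\theta)-1)$. Its integral is $\gamma h^2(2\theta-1)$. The quadrature error caused by (22) is therefore

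$$
2\gamma\,(B(\theta)-\theta)\,h^2+O(h^3/\delta). \tag{23}
$$

*Proof of Theorem 2.2.* Let $(\theta_j,\gamma_j)$, $j\ge1$, be a sequence of rational pairs with $0<\gamma_j<\min\{\theta_j,1-\theta_j\}$, in which every such pair occurs infinitely often. For integers $N_1<N_2<\cdots$, set

$$
h_j=1/N_j,\qquad P_j=\lceil j\,\omega_{N_j}\rceil,\qquad\delta_j=2^{-j}/(8P_j).
$$

Given a small $\epsilon_0>0$, the hypothesis on $\omega_N$ allows us to choose $N_j$ so large that

$$
h_j\,\delta_j^{-\min\{r,j\}}\le\epsilon_02^{-j}. \tag{24}
$$

Divide $[2^{-j},2^{1-j}]$ into $P_j$ intervals of length $8\delta_j$. In each of them, choose $\tau\in(\mathbf Z+\theta_j)h_j$ within $h_j$ of the midpoint, and define $\phi$ on that interval by (22) with the parameters $\gamma_j,h_j,\delta_j$. Set $\phi=0$ outside $(0,1]$.

On $[2^{-j},2^{1-j}]$, the derivative of $\phi$ of order $i$ is bounded by a constant depending on $i$ times $h_j\delta_j^{1-i}$. By (24), this tends to zero as $j\to\infty$ for each finite $i\le r+1$. Hence $\phi\in C^{r+1}$. Its $C^2$ norm is at most $c\epsilon_0$, so (20) has the required properties when $\epsilon_0$ is small.

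Now fix a scheme. Since $B$ is a step function, there is a rational $\theta\in(0,1)$ that is not a node and satisfies $B(\theta)\ne\theta$. Choose a rational $\gamma>0$ smaller than the distance from $\theta$ to the nodes and to $\{0,1\}$. Consider the infinitely many $j$ with $(\theta_j,\gamma_j)=(\theta,\gamma)$, and take $N=N_j$.

Between the first and last grid points in $[2^{-j},2^{1-j}]$, the quadrature error is a sum of $P_j$ terms of the form (23), because $v(t)=t$ on all the other cells there. Since $h_j/\delta_j\to0$, for large $j$ we have

$$
2e_{N_j}\ge\gamma|B(\theta)-\theta|\,P_jh_j^2\ge\gamma|B(\theta)-\theta|\,j\,\omega_{N_j}h_j^2 .
$$

This proves the theorem. ∎

*Remark 8.1.* The estimate of [4] is $e_N\le ch(h+\tau(\dot u^*;h))$, where $\tau(\dot u^*;h)$ is the integral over $t\in[0,1]$ of the oscillation of $\dot u^*$ on $[t-h/2,t+h/2]\cap[0,1]$. Take a Cantor set $S\subset[0,1]$ of positive measure. In the middle third of each of its gaps, place a positive multiple of a translated and dilated copy of $\chi$. With sufficiently small multiples, the sum $\phi$ is of class $C^\infty$ and is admissible in (20).

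Each gap then contains an interval where $\dot v=0$ and an interval where $\dot v=1$. Every neighborhood of a point of $S$ contains a gap, so $\tau(\dot u^*;h)\ge\operatorname{meas}S$ for all $h$. The bound of [4] is exactly of order $h$ for this problem, whereas Theorem 2.1 gives $O(h^{2-\epsilon})$.

## 9. Nondegenerate constraints

We conclude by proving Proposition 2.3. Linear independence implies that $U$ has an interior point, so (8) holds. It also implies that the multiplier $\mu(t)\ge0$ associated with (3) is unique and continuous.

Fix $t_0\in[0,1]$. Let $S$ be any set of indices that are active at $t_0$ and that includes the support of $\mu(t_0)$. The system

$$
\nabla_uH(w,u)+\sum_{j\in S}\mu_j\nabla g_j(u)=0,\qquad g_j(u)=0\quad(j\in S)
$$

is satisfied by $(w^*(t_0),u^*(t_0),\mu(t_0))$. Its Jacobian with respect to $(u,\mu)$ is nonsingular there, by (8), convexity, and linear independence. The implicit function theorem gives a locally unique solution whose control component $u^S(w)$ is of class $C^{1,1}$.

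For $t$ near $t_0$, the active set at $t$ is one of these sets $S$, and $u^*(t)=u^S(w^*(t))$. Each component of $u^*$ is thus locally a continuous selection from finitely many $W^{2,\infty}$ functions. These are differences of convex functions, and they remain so when extended by constants beyond $0$ and $1$. A continuous selection from finitely many differences of convex functions on an open interval is again such a difference [15, Lem. 4.8]. Hence $\dot u^*$ has bounded variation near $t_0$, and compactness of $[0,1]$ completes the proof. ∎
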